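\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A vanishing penalty that removes the bad stationary points of wide and shallow neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For shallow networks that average $N$ smooth units, we construct an explicit penalty that makes every stationary point nearly globally optimal. It does not depend on the data, the unit or the convex loss, and it tends to zero uniformly as $N$ grows. Consequently, from every initialization, SGD on the penalized loss nearly attains the best test loss of the infinitely wide network. With $p$ parameters per unit the error is of order $N^{-\min(1/2,\,2/p)}$, up to a logarithm when $p=4$, and no data-independent penalty achieves a smaller order. For a finite training set with labels in the interior of the attainable set, a label-independent penalty of the optimal size $O(1/N)$ makes all local minima exactly global.
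\end{abstract}

\section{Introduction}

Much of the theory of wide neural networks rests on the fact that training becomes a convex problem at infinite width, see, e.g., \cite{Bach, CB, AP, MMN}. Borkar and Pandit \cite{BP} approach this through Minkowski sums, for a network that averages with fixed weights many units whose parameters lie in a compact convex set $D\subset\R^p$. They suggest that all local minima may already be global at a large finite width, which would explain the success of stochastic gradient descent (SGD).

As it stands the suggestion is false, since bad local minima survive at every width (Example \ref{bad}; see \cite{Ding} for trainable output weights). We show that it can be rescued by a perturbation that vanishes with the width and knows nothing about the problem. The perturbation $\Omega_N$ is the cost of an optimal partial matching between the $N$ units and some fixed points of $D$. Let $\eps_N$ be the quantity \eqref{eps}, which is $O(N^{-1/2})$ for $p\le3$, $O(N^{-1/2}\log N)$ for $p=4$ and $O(N^{-2/p})$ for $p\ge5$. We prove the following.
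\begin{enumerate}
\item The penalty is $O(\eps_N)$ everywhere. For every smooth unit, smooth convex loss and data distribution, every stationary point of the penalized loss is within $O(\eps_N)$ of the infinite width optimum (Theorem \ref{main}). With a smaller exponent, this extends to arbitrary positive output weights, including the geometric ones of \cite{BP}.
\item Apart from the logarithm at $p=4$, no data-independent penalty of any size or form has a better rate, even for local minima (Theorem \ref{lower}).
\item Projected SGD on the penalized loss reaches this accuracy from every initial point, in time polynomial in $N$ and without injected noise (Theorem \ref{sgd}).
\item On a finite training set with interior labels, all local minima are exactly global at a finite width. A penalty of size $O(1/N)$ that may depend on the inputs but not on the labels suffices for this (Theorem \ref{exact}).
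\end{enumerate}

We know of no earlier guarantee that covers all stationary points of a finite network with arbitrary smooth units and data. Bounds on energy barriers \cite{FB, Baturin} show that bad valleys become shallow, but do not remove them. The noiseless mean field theorems of \cite{CB} and their recent extension \cite{PPP} use a trainable scale for each unit, need a well spread initialization, and assume that the flow converges. The quantitative result of \cite{Chizat1} also needs trainable output weights and a dense initialization. Langevin dynamics \cite{MMN, Chizat2, NWS} dispenses with these by injecting noise, and its general time bounds are exponential in the inverse accuracy.

Closest in spirit are works that regularize the landscape. Adding a special unit removes bad local minima \cite{LSLS}, but can send the iterates to infinity \cite{KK}. For rectified quadratic units and width above the sample size, \cite{LSS} gives a coercive regularizer whose local minima classify the training set correctly. For ReLU units and uniform inputs on a sphere, \cite{XLS} shows that a stationary point is good \emph{if} its units are evenly spread, and proposes a regularizer to encourage this. For totally positive kernels with optimized weights, see \cite{LKS}.

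Section II fixes the notation and records some properties of the Moreau envelope. Section III constructs the penalty, and Section IV proves the main result. Section V treats the Least Mean Square (LMS) criterion, giving the lower bound and the analysis of SGD. Section VI deals with finite training sets, and Section VII with the limits of the results.

\section{Notation}

The following conventions hold in the rest of the paper.

\begin{enumerate}
\item $D\subset\R^p$ is compact and convex with nonempty interior, scaled to have diameter $1$. $\Pi$ is the Euclidean projection onto $D$.

\item A \emph{unit} is a continuously differentiable map $b\mapsto f_b$ from $D$ to a real Hilbert space $\cH$. Typically $f_b$ is the input-output map of a neuron, or of a component network of any depth, and $\cH$ is the $L^2$ space of the true or empirical law of the input.

\item The output weights $K_1,\dots,K_N>0$ are fixed and sum to $1$, and $\kappa:=\max_iK_i$. \emph{Unless stated otherwise, $K_i=1/N$.} For $B=(\beta_1,\dots,\beta_N)\in D^N$, the output and the loss are
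$$\Phi(B):=\sum_{i=1}^NK_if_{\beta_i},\qquad L(B):=R(\Phi(B)),$$
where $R:\cH\to\R$ is convex and continuous.

\item $\cC:=\overline{co}\{f_b:b\in D\}$ is the set of outputs of infinitely wide networks, and $L_*:=\min_{\cC}R$. No network of any width has loss below $L_*$.

\item If $R$ is differentiable at $\Phi(B)$, let
$$V_B(b):=\langle\nabla R(\Phi(B)),f_b\rangle,$$
so that $\nabla_{\beta_i}L=K_i\nabla V_B(\beta_i)$. The Frank--Wolfe gap is
$$\Gamma(B):=\sum_iK_iV_B(\beta_i)-\min_DV_B.$$
By convexity of $R$,
\begin{equation}
\begin{split}
\Gamma(B)&=\max_{z\in\cC}\langle\nabla R(\Phi(B)),\Phi(B)-z\rangle\\
&\ge L(B)-L_*.
\end{split}\label{gap}
\end{equation}

\item $\cV$ is the set of $V\in C^1(D)$ such that $|\nabla V|\le1$ and $\nabla V$ is $1$-Lipschitz. The problem is \emph{admissible} if $V_B$ exists and lies in $\cV$ for all $B$. If $\nabla R$ is bounded on $\cC$ and the unit has a Lipschitz derivative, this is achieved by dividing $R$ by a constant independent of $N$.

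\item For $V\in\cV$ and $s\in D$, let
$$h_s(b):=V(b)-\min_DV+|b-s|^2.$$
This function is $1$-strongly convex on $D$. Its minimizer is denoted by $P(s)$ and its minimum by $u(s)$.
\end{enumerate}

Thus $P$ is a proximal map and $u$ a Moreau envelope \cite{Moreau}. We use three standard properties.

\medskip

\begin{lemma}\label{moreau}
Let $b,s,s'\in D$, $d:=|s'-s|$ and $0<a\le\frac12$.

(i) $\sqrt u$ is $1$-Lipschitz and vanishes at the minimizers of $V$.

(ii) $|b-s'|^2-|b-s|^2\le u(s')-u(s)+2d^2+2d\,|b-P(s)|$.

(iii) $|b-P(s)|\le a^{-1}|b-\Pi(b-a\nabla h_s(b))|$.
\end{lemma}

\medskip

\noindent\textit{Proof} (i) $\sqrt u$ is the minimum over $b$ of the $1$-Lipschitz functions $s\mapsto\sqrt{h_s(b)}$, and $h_s(s)=0$ if $s$ minimizes $V$.

(ii) The left side is $g(b)$, where $g:=h_{s'}-h_s$ is affine with gradient of norm $2d$. By strong convexity, at a point at distance $t$ from $P(s)$,
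$$h_{s'}\ge u(s)+\tfrac12t^2+g(P(s))-2dt\ge u(s)+g(P(s))-2d^2.$$
Hence $g(P(s))\le u(s')-u(s)+2d^2$. Finally, $g(b)\le g(P(s))+2d|b-P(s)|$.

(iii) The map $b\mapsto\Pi(b-a\nabla h_s(b))$ fixes $P(s)$ and has Lipschitz constant at most $(1-2a)+a=1-a$. \hfill$\Box$

\section{Matching the units to a tree of sites}

We first show that some change of the loss is needed.

\medskip

\begin{example}\label{bad}
Let $D=[-\frac13,\frac23]$, $f_b=b^2$ and $R(z)=\frac12(z-\frac13)^2$, so that $\min L=0$. On the set $Q$ where all $\beta_i\le0$, we have $\Phi\le\frac19$, with equality only at $B^0=(-\frac13,\dots,-\frac13)$. So $B^0$ is a strict local minimum with loss $\frac2{81}$, for all widths and weights.

With equal weights, $L\ge L(B^0)+\frac2{81N}$ at each point of $Q$ with a zero coordinate. Therefore a continuous penalty whose oscillation is less than $\frac2{81N}$ leaves a local minimum in $Q$, with $L\ge\frac2{81}$.
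\end{example}

\medskip

Our construction uses nets at all scales, as in Dudley's chaining \cite{Dudley}. For $l\ge0$, let $A_l\subset D$ be a smallest set such that each point of $D$ is within $2^{-l}$ of it, and let $n_l:=|A_l|$. Then $1=n_0\le n_1\le\cdots$. Let $m$ be the largest $l$ with $n_l\le N$, and put
\begin{equation}
\eps_N:=4^{-m}+\sum_{l=1}^m4^{-l}\sqrt{n_l/N}.\label{eps}
\end{equation}

For $1\le l\le m$, give each $\nu\in A_l$ a parent $\nu'\in A_{l-1}$ with $|\nu-\nu'|\le2^{1-l}$. This makes the disjoint union of $A_0,\dots,A_m$ a tree. We say that the edge $[\nu,\nu']$ has level $l$, and place on it the $k_l+1$ \emph{sites}
$$\nu+\frac j{k_l}(\nu'-\nu),\quad0\le j\le k_l,\qquad k_l:=\Big\lceil\sqrt{N/n_l}\,\Big\rceil.$$
Each of them has the \emph{price} $\pi(s):=100\cdot4^{-l}$. Sites on different edges count as different even if they coincide as points.

A \emph{matching} $M$ is a set of pairs $(i,s)$ of a unit and a site, in which no unit or site occurs twice. Unmatched units are \emph{free} and unmatched sites are \emph{vacant}. Define
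\begin{align}
\Omega^M(B)&:=\frac1N\Big(\sum_{(i,s)\in M}|\beta_i-s|^2+\sum_{s\ \mathrm{vacant}}\pi(s)\Big),\nonumber\\
\Omega_N(B)&:=\min_M\Omega^M(B).\label{Omega}
\end{align}
The penalty $\Omega_N$ is Lipschitz, symmetric in the units, and determined by $D$ and $N$ once the tree is chosen. There are $O(N\log 2N)$ sites, so \eqref{Omega} is an assignment problem that can be solved in time polynomial in $N$ \cite{Kuhn}. Minimality of the nets is used only to estimate $\eps_N$.

\medskip

\begin{lemma}\label{size}
We have $0\le\Omega_N\le\frac1N\sum_s\pi(s)\le300\,\eps_N$. For an absolute constant $C$,
$$\eps_N\le C\cdot\begin{cases}N^{-1/2},&p\le3,\\ N^{-1/2}\log(2N),&p=4,\\ N^{-2/p},&p\ge5.\end{cases}$$
\end{lemma}

\medskip

\noindent\textit{Proof} For the first claim, use the empty matching and $k_l+1\le3\sqrt{N/n_l}$.

Comparing volumes gives $n_l\le(3\cdot2^l)^p$. As $n_{m+1}>N$, we get $4^{-m}\le36N^{-2/p}$. Define $l_0\in\R$ by $3\cdot2^{l_0}=N^{1/p}$. The terms of \eqref{eps} with $l>l_0$ are at most $4^{-l}$ and sum to $O(N^{-2/p})$. Each remaining term is at most
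$$3^{p/2}N^{-1/2}\,2^{l(p-4)/2}=9N^{-2/p}\,2^{(l-l_0)(p-4)/2}.$$
Sum the first expression if $p\le4$ and the second if $p\ge5$. \hfill$\Box$

\medskip

Given $B$ and a matching $M$ that is optimal at $B$, let the \emph{anchor} $\theta_i$ be the site of unit $i$ if it is matched, and $\beta_i$ if it is free. Then
$$N\nabla_{\beta_i}(L+\Omega^M)=\nabla V_B(\beta_i)+2(\beta_i-\theta_i).$$
For $0<a\le\frac12$, the projected gradient is $G=(G_i)$, where
\begin{equation}
G_i:=\frac{\beta_i-\Pi\big(\beta_i-a[\nabla V_B(\beta_i)+2(\beta_i-\theta_i)]\big)}a.\label{G}
\end{equation}
We call $B$ \emph{stationary} if $L+\Omega^M$ satisfies the first order condition for a minimum on $D^N$, that is, $G=0$, for \emph{some} optimal $M$.

\medskip

\begin{remark}
Since $L+\Omega^M$ touches $L+\Omega_N$ from above at $B$, every local minimum of $L+\Omega_N$ is stationary. So is every point with no feasible direction of first order descent. Where the optimal matching is unique, the notion is the usual one. At ties we do not allow convex combinations of the gradients of different matchings, as Clarke's notion \cite{Clarke} would. Theorem \ref{sgd} shows that ties do not trap the algorithm.
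\end{remark}

\section{Main result}

The penalty works like a siphon. At a stationary point, the displacement of a matched unit from its site records the slope of $u$ there. The cost of shifting a row of units by one site each is therefore a Riemann sum for the difference of $u$ between the two ends of the row. This difference does not depend on the height of the barriers in between.

\medskip

\begin{lemma}\label{siphon}
Let $V\in\cV$ and $B\in D^N$. Let $M$ be optimal at $B$, with anchors $\theta_i$, and put $\delta:=\max_i|\beta_i-P(\theta_i)|$. Then
$$\frac1N\sum_{i=1}^NV(\beta_i)-\min_DV\le474\,\eps_N+13\,\delta.$$
\end{lemma}

\medskip

\noindent\textit{Proof} Let $\pi_i$ be the price of the site of unit $i$, with $\pi_i:=0$ if it is free. We claim that for every $i$,
\begin{equation}
u(\theta_i)\le\tfrac32\pi_i+24\,\eps_N+12\,\delta.\label{claim}
\end{equation}
This suffices. Indeed, $V$ is $1$-Lipschitz, so
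$$V(\beta_i)-\min V\le V(P(\theta_i))-\min V+\delta\le u(\theta_i)+\delta,$$
and $\frac1N\sum_i\pi_i\le300\,\eps_N$ by Lemma \ref{size}.

Fix $i$ and a minimizer $b^*$ of $V$, and let $H:=u(\theta_i)$. By Lemma \ref{moreau}(i), $H\le|\theta_i-b^*|^2\le1$. We may assume that $H>\pi_i$ and $H>9\cdot4^{-m}$, since otherwise \eqref{claim} holds. Then there is an integer $l$ with $2\le l\le m$ such that $r:=2^{-l}$ satisfies
$$3r<\sqrt H\le6r.$$

\emph{Step 1: a path of sites.} Choose $\nu,\nu^*\in A_l$ within distance $r$ of $\theta_i$ and $b^*$ respectively. They are distinct, because otherwise $\sqrt H\le2r$. The path from $\nu$ to $\nu^*$ in the tree has at most two edges of each level $j\le l$, and no others. List all sites of these edges in their order along the path as $s_1,\dots,s_T$. Thus $s_1$ lies at $\nu$ and $s_T$ at $\nu^*$. Their prices are at least $100r^2>H>\pi_i$, so none of them is the site of unit $i$.

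Put $s_0:=\theta_i$ and $d_t:=|s_t-s_{t-1}|$. An edge of level $j$ contributes $k_j$ steps of length at most $2^{1-j}/k_j$, and the step from one edge to the next has length zero. Hence
\begin{align}
\sum_td_t&\le r+2\sum_{j=1}^l2^{1-j}\le4,\label{len}\\
\sum_td_t^2&\le r^2+8\sum_{j=1}^l\frac{4^{-j}}{k_j}\le r^2+8\,\eps_N.\label{quad}
\end{align}
A site $s_t$ of level $j$ is within distance $r+\sum_{j'=j}^l2^{1-j'}\le4\cdot2^{-j}$ of either $\theta_i$ or $b^*$. By Lemma \ref{moreau}(i), $\sqrt{u(s_t)}\le6r+4\cdot2^{-j}\le10\cdot2^{-j}$. Also $|s_T-b^*|\le r$. Thus
\begin{equation}
u(s_t)\le\pi(s_t)\quad(1\le t\le T),\qquad u(s_T)\le r^2.\label{price}
\end{equation}

\emph{Step 2: a competing matching.} Let $s_\tau$ be the first vacant site among $s_1,\dots,s_T$, with $\tau:=T$ if there is none. Reassign unit $i$ to $s_1$. For $1\le t<\tau$, reassign the former occupant of $s_t$ to $s_{t+1}$. If $s_\tau$ was occupied, set its former occupant free. The result is a matching $M'$.

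Vacating the site of unit $i$, if it has one, costs $\pi_i$. Setting a unit free does not increase the cost. Apply Lemma \ref{moreau}(ii) to each reassigned unit. The values of $u$ telescope, and since $M$ is optimal,
\begin{align*}
0&\le N\big(\Omega^{M'}(B)-\Omega^M(B)\big)\\
&\le\pi_i-H+\big[u(s_\tau)-\pi(s_\tau)\mathbf 1_{\{s_\tau\text{ vacant in }M\}}\big]\\
&\qquad+2\sum_td_t^2+2\delta\sum_td_t.
\end{align*}
By \eqref{price}, the bracket is at most $r^2$ in both cases. With \eqref{len} and \eqref{quad}, this gives
$$H\le\pi_i+3r^2+16\,\eps_N+8\,\delta.$$
Since $3r^2<H/3$, we obtain \eqref{claim}. \hfill$\Box$

\medskip

Our main result follows by taking $V=V_B$.

\medskip

\begin{theorem}\label{main}
The penalty \eqref{Omega} satisfies $0\le\Omega_N\le300\,\eps_N$. For every unit, every convex $R$, every $B\in D^N$ with $V_B\in\cV$, and every matching that is optimal at $B$,
\begin{equation}
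L(B)-L_*\le\Gamma(B)\le474\,\eps_N+13\max_i|G_i|.\label{PL}
\end{equation}
In particular, in every admissible problem, all stationary points of $L+\Omega_N$, and hence all its local minima, satisfy
$$L(B)\le L_*+474\,\eps_N.$$
\end{theorem}

\medskip

\noindent\textit{Proof} The first claim is in Lemma \ref{size}. With $V=V_B$, the square bracket in \eqref{G} is $\nabla h_{\theta_i}(\beta_i)$. So $\delta\le\max_i|G_i|$ by Lemma \ref{moreau}(iii). Now use Lemma \ref{siphon} and \eqref{gap}. \hfill$\Box$

\medskip

\begin{remark}
The bound depends on $D$ only through its covering numbers. If $D$ is an $\ell^1$ ball, Maurey's argument \cite{Pisier} gives $n_l\le(2p)^{4^l}$, and hence $\eps_N=O(\log(2p)/\log N)$. For any fixed accuracy, a width polynomial in $p$ is then enough. The three regimes of Lemma \ref{size} also occur in bounds for the mean squared Wasserstein distance between a measure and its empirical version \cite{FG}.
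\end{remark}

\medskip

We turn to arbitrary weights, ordered so that $K_1\ge\dots\ge K_N$. Fix an integer $1\le q\le1/\kappa$. Cut the indices into consecutive blocks $I_j$ of size $q$, leaving fewer than $q$ at the end. Let $\underline K_j$ and $\overline K_j$ be the least and greatest weights in $I_j$, and put
$$\Omega_K(B):=\sum_jq\,\underline K_j\,\Omega_q\big((\beta_i)_{i\in I_j}\big)\le300\,\eps_q.$$
Stationarity is defined as before, with an optimal matching in each block.

\medskip

\begin{corollary}\label{weights}
In every admissible problem, all stationary points of $L+\Omega_K$ satisfy $L(B)\le L_*+948\,\eps_q+27\,q\kappa$.
\end{corollary}

\medskip

\noindent\textit{Proof} At a stationary point, the expression \eqref{G} for $i\in I_j$ vanishes if the factor $2$ is replaced by $2\underline K_j/K_i$. Since $|\beta_i-\theta_i|\le1$, it follows that $|G_i|\le2(1-\underline K_j/\overline K_j)$. Lemmas \ref{moreau}(iii) and \ref{siphon}, applied to this block with $V=V_B$, give
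$$\sum_{i\in I_j}K_i\big(V(\beta_i)-\min V\big)\le474\,q\overline K_j\eps_q+26\,q(\overline K_j-\underline K_j).$$
By monotonicity $\sum_j(\overline K_j-\underline K_j)\le\kappa$, and so $\sum_jq\overline K_j\le1+q\kappa\le2$. The leftover units contribute at most $q\kappa$ to $\Gamma(B)$. \hfill$\Box$

\medskip

For a suitable $q$, both the penalty and the error tend to zero with $\kappa$. They are $O(\kappa^{2/(p+2)})$ if $p\ge5$. The weights of \cite{BP} are proportional to $\alpha^{|i|}$, $|i|\le N$, and for them $\kappa\to0$ as $N\uparrow\infty$ and $\alpha\uparrow1$, jointly or in either order.

\section{The Least Mean Square criterion}

In this section $(X,Y)$ is a random input-output pair, and $R(z)$ is a positive multiple of $\frac12E|Y-z(X)|^2$. We first show that the rate in Theorem \ref{main} is optimal already for this criterion.

\medskip

\begin{theorem}\label{lower}
Suppose that $D$ contains a ball of radius $\rho$. Let $\Omega:D^N\to\R\cup\{\infty\}$ be any lower semicontinuous function that is not identically $\infty$. Then there are an admissible LMS problem and a local minimum $B^0$ of $L+\Omega$ such that
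$$L(B^0)-\min_{D^N}L\ge c\,\max\big(N^{-1/2},\ \rho^2N^{-2/p}\big),$$
where $c>0$ is an absolute constant.
\end{theorem}

\medskip

\noindent\textit{Proof} We use a single scalar observation, so that $\cH=\R$ and $R(z)=\frac12(z-y)^2$. All pairs $(f,y)$ below satisfy $2f\in\cV$ and $\frac12\le f-y\le2$ on $D$. Such a problem is admissible, as $V_B=(\Phi(B)-y)f$. It also satisfies
\begin{equation}
L(B)-\min L\ge\tfrac12\big(\Phi(B)-\min f\big).\label{lin}
\end{equation}

\emph{A hidden well.} Let $B^0$ minimize $\Omega$, and let $r:=\frac\rho2N^{-1/p}$. Comparing volumes, some $b_0\in D$ is at distance more than $r$ from all $\beta_i^0$. Take $y=-1$ and
$$f_b=-\frac{r^2}{16}\Big(1-\frac{|b-b_0|^2}{r^2}\Big)_+^2.$$
Then $L$ is constant near $B^0$, so $B^0$ is a local minimum of $L+\Omega$. By \eqref{lin}, its excess loss is at least $r^2/32$.

\emph{A hidden slope.} Let $t:D\to[0,1]$ be the orthogonal coordinate along a diameter of $D$. Take $f^0=t(1-t)/8$ and $y^0=-1$, with output $\Phi^0$ and loss $L^0$. Let $B^0$ now minimize $L^0+\Omega$. If $\Phi^0(B^0)\ge N^{-1/2}$, we are done by \eqref{lin}.

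Otherwise, as $f^0\ge\frac3{128}$ where $t\in[\frac14,\frac34]$, fewer than $43\sqrt N$ of the numbers $t_i:=t(\beta_i^0)$ lie in $[\frac14,\frac34]$. They cut it into at most $44\sqrt N$ intervals, of lengths $d_j$. Define $w$ on $[0,1]$ as follows: $w(0)=0$, $w'$ is a tent with slopes $\pm\frac14$ on the middle half of each interval, and $w'=0$ elsewhere. Then $w$ is constant near every $t_i$. By the Cauchy--Schwarz inequality,
$$\frac1{256}\ge\omega:=w(1)=\sum_j\frac{d_j^2}{64}\ge\frac1{256\cdot44\sqrt N}.$$
Replacing $w$ by $\omega-w$ if necessary, we have $\bar w:=\frac1N\sum_iw(t_i)\ge\omega/2$. In either case $w\ge0$, and $w$ vanishes at $0$ or at $1$.

Take $f=f^0+w\circ t$ and $y=-1+\bar w$. Then $L=L^0$ near $B^0$, so $B^0$ is a local minimum of $L+\Omega$. Since $\min f=0$ and $\Phi(B^0)\ge\bar w$, its excess loss is at least $\omega/4$. \hfill$\Box$

\medskip

Next we analyze SGD for an admissible problem. Here $L$ is the test loss, and each sample is used once. Give $(\R^p)^N$ the norm $\|B\|^2:=\frac1N\sum_i|\beta_i|^2$. The gradient of $L$ for the corresponding inner product is $\nabla L(B)=(\nabla V_B(\beta_i))_i$. Assume that it is $\lambda$-Lipschitz, with $\lambda\ge1$. Assume also that a fresh sample yields an unbiased estimate $\hat g$ of $\nabla L(B)$ with mean square error at most $\sigma^2$. The constants $\lambda,\sigma$ can be chosen independent of $N$ if $E|Y|^2<\infty$ and $f_b(x)$ is bounded together with its first two derivatives in $b$.

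Starting from an arbitrary $B(0)\in D^N$, let
\begin{equation}
\begin{split}
\beta_i(t+1)=\Pi\Big(\beta_i(t)&-a(t)g_i(t)\\
&-2a(t)\big(\beta_i(t)-\theta_i(t)\big)\Big).
\end{split}\label{iter}
\end{equation}
Here $g(t)$ estimates $\nabla L(B(t))$, and the $\theta_i(t)$ are the anchors of an optimal matching at $B(t)$, with ties broken by a fixed rule.

\medskip

\begin{theorem}\label{sgd}
(a) Let $a(t)=a:=1/(\lambda+2)$, and let $g(t)$ be the mean of $S$ independent estimates. Then
\begin{multline*}
\frac1T\sum_{t=0}^{T-1}E[L(B(t))]-L_*\le474\,\eps_N\\
+13\sqrt N\Big(\frac{8(1+300\,\eps_N)}{aT}+\frac{10\sigma^2}S\Big)^{1/2}.
\end{multline*}

(b) Let $0<a(t)\le1/(3\lambda+2)$, $\sum_ta(t)=\infty$ and $\sum_ta(t)^2<\infty$. Use one estimate $\hat g(t)$ per step, with $g(0)=\hat g(0)$ and
$$g(t+1)=g(t)+3\lambda a(t)\big(\hat g(t+1)-g(t)\big).$$
Then $\limsup_{t}L(B(t))\le L_*+774\,\eps_N$ almost surely.
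\end{theorem}

\medskip

\noindent\textit{Proof} We combine \eqref{PL} with the descent estimates of \cite{GLZ, GRW}. Put $J(t):=(L+\Omega_N)(B(t))$, $\Delta(t):=J(t)-J(t+1)$, $\zeta(t):=g(t)-\nabla L(B(t))$ and $d(t):=B(t+1)-B(t)$. We drop the argument $t$ where possible.

Let $M$ be the matching used at time $t$. The function $F:=L+\Omega^M$ has a $(\lambda+2)$-Lipschitz gradient, dominates $L+\Omega_N$, and agrees with it at $B(t)$. The projection in \eqref{iter} gives $\langle\nabla F(B(t))+\zeta,d\rangle\le-\|d\|^2/a$. As $a\le1/(\lambda+2)$,
\begin{equation}
\Delta\ge\frac{\|d\|^2}{2a}-\|\zeta\|\|d\|\ge\frac{\|d\|^2}{4a}-a\|\zeta\|^2.\label{desc}
\end{equation}
Since $\Pi$ is nonexpansive, $\|G\|\le\|d\|/a+\|\zeta\|$. Therefore
\begin{equation}
a\|G\|^2\le8\Delta+10\,a\|\zeta\|^2.\label{desc2}
\end{equation}
Note also that $L_*\le J\le L_*+1+300\,\eps_N$, because $\Gamma\le1$.

For (a), sum \eqref{desc2} over $t$ and use $E\|\zeta\|^2\le\sigma^2/S$. The claim follows from \eqref{PL}, the bound $\max_i|G_i|\le\sqrt N\|G\|$ and Jensen's inequality.

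For (b), put $\mu:=3\lambda a(t)\le1$ and $e:=\nabla L(B(t))-\nabla L(B(t+1))$, so that $\|e\|\le\lambda\|d\|$. Then $\zeta(t+1)$ equals $(1-\mu)(\zeta(t)+e)$ plus a conditionally centered term with second moment at most $\mu^2\sigma^2$. Let $z(t):=E\|\zeta(t)\|^2$. Convexity of $\|\cdot\|^2$ and \eqref{desc} give
\begin{align*}
z(t+1)&\le(1-\mu)z(t)+\mu^{-1}\lambda^2E\|d\|^2+\mu^2\sigma^2\\
&\le z(t)-\tfrac53\lambda a(t)z(t)+\tfrac43\lambda E[\Delta(t)]+\mu^2\sigma^2.
\end{align*}
Summing, $\sum_ta(t)z(t)<\infty$, so $\sum_ta(t)\|\zeta(t)\|^2<\infty$ almost surely. By \eqref{desc2}, $J(t)$ then converges and $\sum_ta(t)\|G(t)\|^2<\infty$. Thus $G(t)\to0$ along a subsequence. Theorem \ref{main} gives $\lim_tJ(t)\le L_*+774\,\eps_N$, and $L(B(t))\le J(t)$. \hfill$\Box$

\medskip

\begin{remark}
The proof does not use the quadratic form of $R$, and $\sigma=0$ is allowed. The gradient of the penalty is small too: for an optimal matching, $\|\nabla\Omega^M\|^2\le4\Omega_N\le1200\,\eps_N$. Suppose that exact gradient descent is run with and without the penalty from the same point. By Gronwall's inequality, after steps of total size $\tau$ the two iterates are within $\tau e^{\lambda\tau}\sqrt{1200\,\eps_N}$ of each other. So as $N\uparrow\infty$, the penalty leaves ordinary training unchanged on every bounded time interval.
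\end{remark}

\section{Finite training sets}

For a finite training set, $\cH$ is finite dimensional, and the approximate conclusions can be made exact. After passing to the affine hull of $\cC$, we may assume that $\cH=\R^n$ with $n\ge1$ and that $\cC$ has nonempty interior. Let $\cC_\eta$ be the set of $y$ such that $\cC$ contains the closed ball of radius $\eta$ around $y$.

\medskip

\begin{corollary}\label{interp}
Let $y\in\cC_\eta$ and $L(B)=|\Phi(B)-y|/\Lambda$, where $\Lambda$ is so large that $\langle e,f\rangle/\Lambda\in\cV$ for all unit vectors $e$. If $474\,\Lambda\eps_N\le\eta$, then every local minimum of $L+\Omega_N$ has $\Phi(B)=y$.
\end{corollary}

\medskip

\noindent\textit{Proof} Otherwise, let $e$ be the direction of $\Phi(B)-y$. Taking $z=y-\eta e$ in \eqref{gap} gives $\Gamma(B)>\eta/\Lambda$. This contradicts \eqref{PL}. \hfill$\Box$

\medskip

If the penalty may depend on the unit and the training inputs, it can be made much smaller. The next result allows arbitrary weights.

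\medskip

\begin{theorem}\label{exact}
There is a constant $C_f$, depending only on $f:D\to\R^n$, with the following property. If $0<\eta\le1$ and $\kappa\le\eta^2/C_f$, there is a Lipschitz function $\Omega:D^N\to[0,C_f\kappa/\eta]$ such that, for every convex differentiable $R$ with $|\nabla R|\le1$ on $\cC$, every local minimum $B$ of $L+\Omega$ satisfies
$$\Omega(B)=0,\qquad L(B)\le R(y)\quad\text{for all }y\in\cC_\eta.$$
If $R$ attains $L_*$ in $\cC_\eta$, as the LMS criterion does for labels in $\cC_\eta$, then every local minimum of $L+\Omega$ is a global minimum of both $L+\Omega$ and $L$.
\end{theorem}

\medskip

\noindent\textit{Proof} We reserve a few units to cancel the nonlinearity seen by one moving unit. Let $\ell>0$ be a Lipschitz constant of $f$, so that $\cC$ has diameter at most $\ell$. Put $r:=2\ell^2\kappa/\eta$.

\emph{Step 1: the reserved units.} The directional derivatives of $f$ at interior points span $\R^n$, since otherwise $\cC$ would lie in a hyperplane. Choose interior points $c_1,\dots,c_n$ and directions $\xi_1,\dots,\xi_n$ for which these derivatives form a basis. By the implicit function theorem, there is $r_0>0$ such that
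$$\sum_{j=1}^n\omega_j\big(f_{c_j+t_j\xi_j}-f_{c_j}\big)=z$$
has a solution $(t_j)$, continuous in $z$ and with all $c_j+t_j\xi_j\in D$, whenever $|z|\le r_0$ and all $|\omega_j-1|\le r_0$.

Let $w:=(r+(\ell+1)\kappa)/r_0$ and $W:=n(w+\kappa)$. For large $C_f$, our assumption on $\kappa$ gives
$$W<1,\qquad\ell W\le\eta/2,\qquad2\ell W\le C_f\kappa/\eta.$$
Choose greedily $n$ disjoint groups of units, each of total weight in $[w,w+\kappa]$, and let $I$ be their union. Let $\omega_jw$ be the weight of group $j$, and give all its units the same parameter. For $|z|\le r+\ell\kappa$, we obtain a configuration $\gamma(z)\in D^I$, continuous in $z$, whose contribution to $\Phi$ is $z_0+z$ for a fixed $z_0$.

\emph{Step 2: the penalty.} Let $\Theta$ be the set of $B$ for which there are $i\notin I$, $b,b'\in D$, $t\in[0,1]$ and $v\in\R^n$ such that
\begin{equation}
|v|^2+2\ell^2K_i^2\,t(1-t)\le r^2,\label{slack}
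\end{equation}
$\beta_i=(1-t)b+tb'$, and the units in $I$ are at $\gamma(z)$, where
$$z=v+K_i\big[(1-t)f_b+tf_{b'}-f_{\beta_i}\big].$$
The other units are unrestricted. The set $\Theta$ is compact, and on it
\begin{equation}
\Phi(B)=z_0+v+K_i\big[(1-t)f_b+tf_{b'}\big]+\!\!\sum_{j\notin I\cup\{i\}}\!\!K_jf_{\beta_j}.\label{affine}
\end{equation}
Let $\Omega$ be $2\ell$ times the distance to $\Theta$ in the norm $\sum_iK_i|\beta_i|$. Any $B$ can be brought into $\Theta$ by moving only the units in $I$, so $\Omega\le2\ell W$.

As $L$ is $\ell$-Lipschitz in this norm, $\Omega$ is an exact penalty \cite{Clarke}: from a point outside $\Theta$, moving towards a nearest point of $\Theta$ strictly lowers $L+\Omega$. So a local minimum $B$ lies in $\Theta$ and is a local minimum of $L$ on $\Theta$.

\emph{Step 3: local minima on $\Theta$.} If $\nabla R(\Phi(B))=0$, we are done. Otherwise let $e$ be the direction of this gradient. Consider the variation
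\begin{equation}
t\to t+\tau,\qquad v\to v-\tau K_i(f_{b'}-f_b),\label{var}
\end{equation}
which preserves $\Phi$ by \eqref{affine}. It cannot make \eqref{slack} strict for arbitrarily small feasible $\tau$. If it did, a further small move of $v$ along $-e$ would lower $L$ within $\Theta$.

The left side of \eqref{slack} is strictly concave in $\tau$, since $|f_{b'}-f_b|\le\ell$. This rules out $0<t<1$. Thus $t\in\{0,1\}$ and $z=v$. Consequently $B$ also has a representation with the same $v$, with $t=0$, with \emph{any} $i\notin I$, with $b=\beta_i$, and with \emph{any} $b'\in D$.

First order optimality in the ball $|v|\le r$ gives $v=-re$. The derivative of the left side of \eqref{slack} under \eqref{var} at $\tau=0$ must be nonnegative, that is,
$$2rK_i\langle e,f_{b'}-f_{\beta_i}\rangle+2\ell^2K_i^2\ge0.$$
Hence $\langle e,f_{\beta_i}-f_{b'}\rangle\le\eta/2$ for all $i\notin I$ and $b'\in D$. The units in $I$ have total weight at most $W$, so
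$$\langle e,\Phi(B)-z'\rangle\le\eta/2+\ell W\le\eta\quad\text{for all }z'\in\cC.$$
For $y\in\cC_\eta$, take $z'=y-\eta e$. Then $\langle e,y-\Phi(B)\rangle\ge0$, and $R(y)\ge L(B)$ by convexity. \hfill$\Box$

\medskip

For equal weights and fixed $\eta$, the penalty is $O(1/N)$. Example \ref{bad}, whose label lies in $\cC_{1/9}$, shows that this order cannot be lowered.

\section{Concluding remarks}

Our results concern the penalized loss, and Example \ref{bad} shows that they fail without the penalty. When $D$ is a Euclidean ball and $p\ge5$, accuracy $\eps$ requires a width between $(c/\eps)^{p/2}$ and $(C/\eps)^{p/2}$ for absolute constants $c,C$, and by Theorem \ref{lower} no data-independent penalty avoids this. Theorem \ref{exact} has no $p$ in its exponent, but we do not claim that its penalty can be evaluated efficiently. We have not determined whether the logarithm at $p=4$ is necessary, nor the best exponent for unequal weights. Nonsmooth units such as the ReLU are not covered.

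\end{document}
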